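# Partial-Sum Tail Bounds Suffice, up to Universal Constants, for Capacitated Serial and Assembly Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic inventory systems whose costs and constraints are nonnegative convex functions of differences of cumulative flows. These include serial and assembly systems with backorders, lead times, and capacities. We assume only that demand in every window of consecutive periods obeys the Gaussian tail bound suggested by the central limit theorem; its dependence over time is otherwise arbitrary. We formulate a robust model and give an explicit max-min ordering rule in terms of its solution. The model has polynomial size when demands are bounded. Under every such demand process, the rule's expected cost is at most a universal constant times the dynamic programming optimum for independent normal demand, with standard deviations inflated by a second universal constant. Neither constant depends on the horizon, the network, or the costs. For time-invariant assembly systems with linear holding and shortage costs and freely chosen initial stock, no inflation is needed. For these systems, one linear program gives a constant-factor approximation under i.i.d. normal demand. The constants are large and have not been optimized.

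## 1. Introduction

A manufacturer with limited capacity cannot answer a surge in demand by ordering more at once. It must already hold stock, at the right stages of its supply chain. The dynamic program that says how much to hold has a state variable for every stage and every period of lead time. It also requires the joint distribution of demand, which is rarely known.

Bandi and Bertsimas (2012) propose to remove both difficulties by taking the *conclusions* of the central limit theorem (CLT) as the model of uncertainty. Mamani et al. (2017) apply this idea to inventory management. They bound partial sums of demand, derive closed-form orders for a single station, and report good simulated performance under normal demand. Their rolling horizon policy has no guarantee against dynamic programming, and order capacities remain unresolved in their analysis.

In this paper we examine the premise of that approach. Do bounds on partial sums contain the information that dynamic programming uses, and can a tractable robust model extract it? For capacitated serial and assembly systems, the answer to both questions is yes, up to universal constants in cost and in demand variability. We use bounds on all windows of consecutive periods, at all confidence levels.

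### 1.1. Literature Review

Optimal policies are known for uncapacitated serial and assembly systems (Clark and Scarf 1960, Rosling 1989). With capacities, Parker and Kapuscinski (2004) solve a class of two-stage systems. Huh et al. (2016) show that echelon base stock policies are asymptotically optimal as the shortage cost grows. Balancing policies are 2-approximations for one capacitated stage (Levi et al. 2008) and for uncapacitated serial and assembly systems (Levi et al. 2017). These policies allow correlated demand but require its distribution. We know of no earlier constant-factor guarantee for arbitrarily many capacitated stages.

In robust optimization, Bertsimas and Thiele (2006) protect each period's cost separately, as do Mamani et al. (2017). Our model shares this feature. Bertsimas et al. (2010) and Iancu et al. (2013) identify problems in which affine policies are min-max optimal. Bertsimas et al. (2011) compare finitely adaptable solutions with stochastic optima, with guarantees that depend on the symmetry of the support.

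The closest probabilistic result is that of van Handel (2025). A centered vector with Gaussian tails in *every* direction is dominated, in convex order, by a constant multiple of a Gaussian vector. That theorem is static, so it does not produce nonanticipative decisions. Davis and Power (2026) give a sequential comparison under conditional tail bounds. Our assumptions concern only windows and are unconditional.

Methodologically, our rule is a nonanticipative relative of Lipschitz extension. Extension by a max or min formula goes back to McShane (1934). Localizing at a point's distance from the data is Whitney's idea; see Lee and Naor (2005). The link between monotone, translation-equivariant maps and contractions is from Crandall and Tartar (1980). The multiscale estimates are a form of chaining.

### 1.2. Contributions

- We give a robust model whose value is at most twice the optimal cost under independent normal demand with standard deviations inflated by a universal constant. We convert any feasible solution into a policy, losing only a constant factor under every process that satisfies the partial-sum bounds (Theorem 1).
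- We deduce that, for these systems, arbitrary dependence subject to the partial-sum bounds is no worse than independence with a constant factor more variability, up to a small loss in cost (Corollary 1).
- We obtain a constant-factor approximation, without inflation, for time-invariant capacitated assembly systems with linear costs, free initial stock, and i.i.d. normal demand (Theorem 2).

### 1.3. Paper Outline

Section 2 describes the systems and the demand model. Section 3 presents the robust model, the policy, and the main theorem. Section 4 gives consequences, and Section 5 concludes. The proofs are collected in the appendix.

## 2. Preliminaries

### 2.1. Notations

There are $n$ periods, with demands $d_t$, nominal values $\mu_t$, and scales $\sigma_t>0$. Let $D_t=\sum_{i\le t}d_i$ and $M_t=\sum_{i\le t}\mu_i$. The letter $C$ denotes a universal constant whose value may change between occurrences.

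A *difference network* is a finite directed graph with a quantity $Q_v$ and an information time $t(v)\in\{0,\dots,n\}$ at each node $v$. It has demand nodes, whose quantities are $D_0,\dots,D_n$ and whose times are $0,\dots,n$. The other nodes are decisions. A *policy* sets each decision $Q_v$ as a measurable function of $d_1,\dots,d_{t(v)}$. Its cost is

$$
\sum_{e=(u,v)}\phi_e(Q_u-Q_v),\tag{1}
$$

where each $\phi_e:\mathbb R\to[0,\infty]$ is closed and convex. Infinite values represent hard constraints.

Let $V(\sigma)$ be the infimum of expected cost, over policies with integrable decisions, when demands are independent and $d_t\sim N(\mu_t,\sigma_t^2)$. By Jensen's inequality, randomization does not reduce this value.

### 2.2. Serial and Assembly Systems

Consider a tree of stages in which stage 1 serves demand and each other stage $i$ supplies a successor $i^+$. Let $L_i\ge1$ be one plus the total lead time from a release at stage $i$ to the customer. Let $Q_{i,t}$ be the cumulative quantity released at stage $i$ in time for period $t$. Its information time is $\max\{0,t-L_i\}$. The cost and constraints are

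$$
\begin{aligned}
&\sum_{t=1}^n\Big[\max\{h_1(Q_{1,t}-D_t),\,s(D_t-Q_{1,t})\}+\sum_{i\ne1}h_i(Q_{i,t}-Q_{i^+,t})\Big],\\
&Q_{i,t}\ge Q_{i^+,t}\quad(i\ne 1),\qquad 0\le Q_{i,t}-Q_{i,t-1}\le B_i\quad(t\ge2).
\end{aligned}\tag{2}
$$

Here $h_i\ge0$ are holding costs, $s>0$ is the shortage cost, and $B_i\ge 0$ are capacities. System (2) is a difference network in which initial stock is chosen freely.

The general form (1) also allows prescribed initial conditions, through edges to $D_0$. It allows time-varying data, nonnegative convex purchase costs, and limits on component stock. With one stage, it includes the capacitated-order system of Mamani et al. (2017).

### 2.3. Partial-Sum Bounds

For $\hat\Gamma\in[1,\infty]$, let $\mathcal P(\sigma,\hat\Gamma)$ be the set of demand distributions under which $|d_t-\mu_t|\le\hat\Gamma\sigma_t$ for all $t$, and

$$
P\Bigg(\Big|\sum_{i=t}^{t'}(d_i-\mu_i)\Big|>\Gamma\sqrt{\sum_{i=t}^{t'}\sigma_i^2}\Bigg)\le2e^{-\Gamma^2/2}\qquad\text{for all }t\le t',\ \Gamma\ge0.\tag{3}
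$$

Independent normal demand belongs to $\mathcal P(\sigma,\infty)$. So does every deterministic path whose window sums all lie within one standard deviation of their nominal values. Our guarantees therefore include worst-case guarantees over that uncertainty set.

## 3. A Robust Model and Its Ordering Rule

### 3.1. Stress Scenarios

Let $\lambda$ be a universal positive integer, to be fixed in Lemma 1. We measure time on the variance clock $\tau_t=\lambda^2\sum_{i\le t}\sigma_i^2$. Define

$$
\delta_k=2\tau_n16^{-k},\qquad r_k=\sqrt{\delta_k}/32,
$$

so that $r_{k-1}=4r_k$. Let $K$ be the least integer with $\delta_K\le\lambda^2\min_t\sigma_t^2/12$.

A *cell* of level $k\in\{0,\dots,K\}$ is an interval $a=[i\delta_k,(i+1)\delta_k)$, with $i$ an integer, that contains at least one of $\tau_0,\dots,\tau_n$. The cells form a tree whose root has level 0. We write $r_a=r_k$.

The *window* of $a$ is $S_a=((i-2)\delta_k,(i+3)\delta_k)$, and its left endpoint is $\beta_a$. Let $\psi_a$ be the trapezoid that is 0 outside $S_a$, is 1 on $[(i-1)\delta_k,(i+2)\delta_k]$, and is linear on the two remaining *ramps*. The window of a child lies in the flat top of its parent's trapezoid. A window of level $K$ contains exactly one of the $\tau_t$.

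A *scenario* is a list of steps $j=((a_1,z_1),\dots,(a_m,z_m))$ with the following properties.

- The cells $a_1\supset\dots\supset a_m$ have levels $1\le k_1<\dots<k_m$.
- Each $z_i$ belongs to $\{4,8,16,\dots\}$ and is at most the bound $\bar z=C\hat\Gamma\sqrt n$ of Lemma 1.
- The numbers $z_i2^{-k_i}$ strictly increase. In particular, $z_{i+1}\ge4z_i$.

Its cumulative demand deviation and its weight are

$$
b_j^t=\sum_{i=1}^m4z_ir_{a_i}\psi_{a_i}(\tau_t),\qquad \omega_j=\omega(z_m),\qquad\text{where }\omega(z)=4z^2e^{z^2/16}.
$$

Each step is a surge of $z_i/8$ standard deviations on the variance clock, followed by an equal lull. The empty scenario is denoted by $0$ and has $b^t_0=0$ and $\omega_0=1$. We write $j|t$ for $j$ with all steps having $\beta_{a_i}\ge\tau_t$ deleted.

A scenario is determined by its last cell, its set of levels, and its set of heights. Since $2^{k_m-k_1}\le\bar z$, there are $O(nK\bar z^2)=O(n^2\hat\Gamma^2K)$ scenarios. Here $K=O(1+\log(n\max_t\sigma_t/\min_t\sigma_t))$.

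### 3.2. The Robust Model

The model chooses a cost allowance $w_e$ for every edge. It also chooses a plan $p^+_{v,j}$ for every scenario and a plan $p^-_{v,j}$ for its negative. For $e=(u,v)$, write $p^\pm_{e,j}=p^\pm_{u,j}-p^\pm_{v,j}$. The model is

$$
\begin{aligned}
W=\inf\ &\sum_e w_e\\
\text{s.t. }\ &p^\pm_{v,j}=M_t\pm b^t_j&&\text{if $v$ is demand node $t$},\\
&p^\pm_{v,j}=p^\pm_{v,\,j|t(v)},\\
&\phi_e(p^\pm_{e,j})\le\omega_jw_e,\\
&\phi_e\big(p^\pm_{e,0}+\eta\,(p^\pm_{e,j}-p^\pm_{e,0})/\omega_j\big)\le w_e,&&\eta\in\{-1,1\},
\end{aligned}\tag{4}
$$

for all nodes, edges, scenarios, and signs. The second constraint prevents a plan from reacting to a step before it begins. The third allows rarer scenarios to cost more.

For finite $\hat\Gamma$, model (4) is a convex program whose size is polynomial in the size of the network, $\hat\Gamma$, and $K$. It is a linear program if the $\phi_e$ are polyhedral.

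For a vector $p=(p_j)$ indexed by scenarios, define the seminorm

$$
\|p\|=\sup_j|p_j-p_0|/\omega_j .
$$

When $\hat\Gamma=\infty$ there are countably many scenarios, and we consider only vectors with finite seminorm.

### 3.3. The Ordering Rule

Represent demand by a continuous path $x$ with $x(\tau_t)=2(D_t-M_t)$. Let $x$ be linear on the first half of each interval $[\tau_{t-1},\tau_t]$ and constant on the second half. Extend it by constants outside $[0,\tau_n]$. Let $x^k$ be the piecewise linear function on the grid $\delta_k\mathbb Z$ with the delayed values $x^k(i\delta_k)=x((i-5)\delta_k)$.

For a cell $a$ of level $k$, define its *floor* $m_a$ by

$$
U^k=\sum_{i=1}^k(x^i-x^{i-1})^+,\qquad m_a=\min_{t:\ \tau_t\in S_a}U^k(\tau_t)-r_k .
$$

If $a$ has parent $a^-$, let $z_a$ be the least power of two with $z_ar_a\ge m_a-m_{a^-}$.

Fix $t\in\{0,\dots,n\}$. Let $a_0\supset\dots\supset a_K$ be the cells containing $\tau_t$, and abbreviate $m_k=m_{a_k}$, $z_k=z_{a_k}$, and $y_t=m_K$. For $k\ge1$, call $i\ge k$ a *record from $k$* if $z_i2^{-i}>z_{i'}2^{-i'}$ for all $k\le i'<i$. Let $j_k$ be the scenario formed by the steps $(a_i,z_i)$ at these records, and let $j_k'$ be $j_k$ without its first step. Define

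$$
\begin{aligned}
A_{t,k}(p)&=m_{k-1}+p_{j_k},\\
A'_{t,k}(p)&=m_{k-1}+4z_kr_k+\tfrac12\big(p_{j'_k}+p_0-\|p-b^t\|\big),\\
G_{t,k}(p)&=\max\big\{m_{k-1}+p_0,\ \min\{A_{t,k}(p),A'_{t,k}(p)\}\big\},\\
T_x(p)&=\max_{0\le t\le n}\ \min\{y_t+p_0,\ G_{t,1}(p),\dots,G_{t,K}(p)\}.
\end{aligned}\tag{5}
$$

Given a feasible solution of (4), the ordering rule is

$$
Q_v=\tfrac12\big[T_x(p_v^+)-T_{-x}(-p_v^-)\big].\tag{6}
$$

Although (6) is written in terms of the whole demand path, it uses only the demand observed by time $t(v)$.

**Theorem 1.** *There are universal constants $\lambda$ and $C_1$ such that the following hold for every difference network and every $\mu$, $\sigma$, and $\hat\Gamma\in[1,\infty]$.*

*(i) The robust model satisfies $W\le2V(\lambda\sigma)$.*

*(ii) For every feasible solution of (4), rule (6) is a policy. Under every distribution in $\mathcal P(\sigma,\hat\Gamma)$, it satisfies*

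$$
E\,\phi_e(Q_u-Q_v)\le C_1w_e\qquad\text{for every edge }e=(u,v).
$$

*In particular, an optimal solution gives a policy that meets all hard constraints almost surely and has expected cost at most $2C_1V(\lambda\sigma)$.*

**Remark 1.** Some inflation of $\sigma$ is unavoidable in this generality. Take $n=1$, $\mu_1=0$, $\sigma_1=1$, and cost $(D_1-\theta)^+$. The nonnegative demand with $P(d_1>z)=e^{-z^2/2}$ satisfies (3). The ratio of its expected cost to the normal cost is unbounded as $\theta\to\infty$.

Part (ii) rests on three lemmas. The first concerns the floors.

**Lemma 1.** *(a) The numbers $m_a$ and $z_a$ depend only on $x$ restricted to $(-\infty,\beta_a]$.*

*(b) We have $m_a-m_{a^-}\ge3r_a$, and $m_a\le y_t-(r_a-r_K)$ whenever $\tau_t\in S_a$. Moreover, $y_t(x)-y_t(-x)=x(\tau_t)$.*

*(c) There are a universal $\lambda$ and a bound $\bar z=C\hat\Gamma\sqrt n$ such that, under every distribution in $\mathcal P(\sigma,\hat\Gamma)$ and for both $x$ and $-x$, we have $4\le z_a\le\bar z$ and $E\,\omega(z_a)^{27}\le C$.*

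The second shows that the rule reproduces demand and does not anticipate it.

**Lemma 2.** *Adding a constant to all coordinates of $p$ adds that constant to $T_x(p)$, and $T_x(b^t)=y_t$. If $p_j=p_{j|t}$ for all $j$, then $T_x(p)$ depends only on $d_1,\dots,d_t$.*

The third is the main step. Call the functions $m_a+p_0$, $A_{t,k}$, and $A'_{t,k}$ the *pieces* of $T_x$. Give the first kind weight 1 and the other two kinds weight $\omega_{j_k}$.

**Lemma 3.** *For a deterministic vector $p$, let $\Xi(p)$ be the least weight of a piece whose value at $p$ equals $T_x(p)$. Then $E\,\Xi(p)\le C_1$ under every distribution in $\mathcal P(\sigma,\hat\Gamma)$, where $C_1$ is universal.*

Over a long horizon, some windows will have extreme demand, so a union bound over all windows cannot give a constant. Lemma 3 avoids this. The value of each decision is set by cells near one location and one scale, and both are determined by its plan $p$ before demand is realized.

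## 4. Comparison with Dynamic Programming

Let $V^{\mathrm{CLT}}(\sigma)$ be the infimum, over policies, of the worst expected cost over $\mathcal P(\sigma,\infty)$.

**Corollary 1.** *For every difference network and every $\epsilon\in(0,1]$,*

$$
V(\sigma)\le V^{\mathrm{CLT}}(\sigma)\le(1+\epsilon)\,V(C\sigma/\epsilon).
$$

The benchmark can also be a dynamic program that exploits correlation, provided the correlation matrix is well conditioned.

**Corollary 2.** *Let demand be $N(\mu,\Sigma)$, where the correlation matrix has eigenvalues in $[1/\kappa,\kappa]$. Put $\sigma_t^2=\kappa\Sigma_{tt}$. Then demand belongs to $\mathcal P(\sigma,\infty)$, and $V(\lambda\sigma)$ in Theorem 1 is at most the optimal expected cost under $N(\mu,\lambda^2\kappa^2\Sigma)$.*

For time-invariant systems, a rescaling of time removes the inflation.

**Theorem 2.** *Consider system (2), with $h_1>0$, $\mu_t=\mu$, and $\sigma_t=\sigma$. Let $\hat\Gamma<\infty$, and use an optimal solution of the linear program (4).*

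*(i) Rule (6) has expected cost at most $C\,V(\sigma)$ under every distribution in $\mathcal P(\sigma,\hat\Gamma)$.*

*(ii) Let demand be i.i.d. $N(\mu,\sigma^2)$, and take $\hat\Gamma^2=1+2\ln(n^2\max\{h_1/s,s/h_1\})$. Rule (6), applied to demands clipped to $\mu\pm\hat\Gamma\sigma$, has expected cost at most $C\,V(\sigma)$.*

The constant is independent of the horizon, the number of stages, the lead times, the capacities, and the service level.

## 5. Managerial Implications and Conclusion

For the systems studied here, partial sums are an adequate description of demand, up to universal constants. A planner who can bound the tails of demand over each window does not need to assume independence or estimate a joint distribution. Nor does the planner need a scenario tree. With bounded demand, it is enough to prepare plans for polynomially many stress scenarios and to combine them by (6) as demand is observed.

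The results are structural. Our constants are large, and we have not tested the rule numerically. Outside the setting of Theorem 2, the benchmark has inflated variability, and the comparison is vacuous if normal demand makes the hard constraints infeasible. Distribution networks, lost sales, and fixed ordering costs are not covered by (1). Extending the guarantee to them, and reducing the constants, are left for future work.

## Appendix. Proofs

### Proof of Theorem 1(i)

Let $B$ be a standard Brownian motion started at clock time $-2\delta_0$, and put $d_t=\mu_t+B(\tau_t)-B(\tau_{t-1})$. Take any policy with integrable decisions and finite expected cost. Add $B(0)$ to every node. The cost is unchanged, demand node $t$ now equals $M_t+B(\tau_t)$, and $Q_v$ is determined by $B$ up to time $\tau_{t(v)}$.

For a standard normal $N$ and $\zeta>0$, we have $P(N\ge\zeta)\ge e^{-\zeta^2}/4$. Mixing the law of $N$ with its law given $N\ge\zeta$ therefore produces a distribution with mean $\zeta$ and density $g_\zeta\le4e^{\zeta^2}$ relative to $N$.

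The $2m$ ramps of a scenario $j$ have disjoint interiors. For step $i$, apply $g_{z_i/8}$ to the standardized increment of $B$ on the left ramp, and to minus the standardized increment on the right ramp. Let $f_j^+$ be the product of these $2m$ independent factors. Define $f_j^-$ in the same way from $-B$. These are probability densities, and

$$
E[f_j^\pm B(\tau_t)]=\pm b_j^t,\qquad f_j^\pm\le16^m\exp\Big(\sum_iz_i^2/32\Big)\le\omega_j .
$$

The last inequality uses $z_m\ge4^m$ and $\sum_i z_i^2\le2z_m^2$.

Set $p^\pm_{v,j}=E[f_j^\pm Q_v]$ and $w_e=2E\phi_e(Q_u-Q_v)$. The first constraint of (4) holds by the identity above. The factors of a step with $\beta_{a_i}\ge\tau_{t(v)}$ have mean one and are independent of $Q_v$ and the remaining factors. This gives the second constraint. The last two follow from Jensen's inequality, because $f_j^\pm\le\omega_j$ and $1+\eta(f_j^\pm-1)/\omega_j$ is a probability density bounded by 2. ∎

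### Proof of Lemma 1

(a) If $a$ has level $k$, then $x^k$ on $S_a$ uses $x$ only up to $\beta_a$. Apply the same observation to the ancestors of $a$, whose windows contain $S_a$.

(b) The two inequalities follow from $S_a\subset S_{a^-}$, the monotonicity of $U^k$ in $k$, and $y_t=U^K(\tau_t)-r_K$. Next, $x^0(\tau_t)=0$. Also $x^K(\tau_t)=x(\tau_t)$, since $x$ is constant on $[\tau_t-6\delta_K,\tau_t]$. Telescoping gives the identity.

(c) Part (b) gives $z_a\ge4$. Let $\|\cdot\|_{\mathrm{sg}}$ denote the subgaussian norm. Split a clock interval into whole periods and at most two partial periods. Then (3) gives

$$
\|x(\tau)-x(\tau')\|_{\mathrm{sg}}\le C\lambda^{-1}\sqrt{|\tau-\tau'|}.\tag{7}
$$

Let $a$ have level $k$, and fix $\tau_t\in a$. Then

$$
m_a-m_{a^-}\le3r_k+|x^k(\tau_t)-x^{k-1}(\tau_t)|+2\sum_{i<k}\operatorname{osc}(x^i;S_{a^-}).
$$

By (7), the second term has subgaussian norm at most $C\sqrt{\delta_k}/\lambda$. The window $S_{a^-}$ has length $5\delta_{k-1}$ and meets at most five intervals of the level-$i$ grid. Hence the $i$th oscillation has norm at most $C\delta_k/(\lambda\sqrt{\delta_i})$.

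Summing the geometric series gives $z_a\le6+N_a$ with $\|N_a\|_{\mathrm{sg}}\le C/\lambda$. A sufficiently large universal integer $\lambda$ now yields $E\,\omega(z_a)^{27}\le C$.

If $\hat\Gamma<\infty$, the Cauchy–Schwarz inequality gives (7) for absolute values, with an extra factor $\hat\Gamma\sqrt n$. The same computation then shows $z_a\le C\hat\Gamma\sqrt n$. Everything applies equally to $-x$. ∎

### Proof of Lemma 2

The translation property is immediate from (5), so assume $p_0=0$.

Fix $t$ and $k$. If $\ell$ is the last record from $k$ that does not exceed $i$, then $z_ir_i\le2^{-(i-\ell)}z_\ell r_\ell$. Therefore

$$
y_t-m_{k-1}\le\sum_{i\ge k}z_ir_i\le2\sum_{\text{records }\ell}z_\ell r_\ell\le\omega_{j_k}r_k.\tag{8}
$$

All trapezoids in $j_k$ equal 1 at $\tau_t$, and $|p_j-b_j^t|\le\omega_j\|p-b^t\|$ for every $j$. Together with (8), this gives

$$
\min\{A_{t,k}(p),A'_{t,k}(p)\}\ge y_t+r_k-\omega_{j_k}\|p-b^t\|.\tag{9}
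$$

Now let $t'\ne t$, and let $k$ be the first level in the chain of $t$ with $\tau_{t'}\notin S_{a_k}$. Then $1\le k\le K$ and $b^{t'}_{j_k}=0$. Lemma 1(b), applied to $a_{k-1}$, gives

$$
G_{t,k}(p)\le m_{k-1}+\omega_{j_k}\|p-b^{t'}\|\le y_{t'}-3r_k+\omega_{j_k}\|p-b^{t'}\|.\tag{10}
$$

At $p=b^{t'}$, the term $t'$ of the maximum in (5) equals $y_{t'}$ by (9). Every other term is smaller by (10). Thus $T_x(b^{t'})=y_{t'}$.

Finally, suppose $p_j=p_{j|t'}$ for all $j$, and consider any term $t$ of the maximum. By Lemma 1(a), the data of cells with $\beta_a<\tau_{t'}$ are determined by $d_1,\dots,d_{t'}$. If the whole chain of $t$ consists of such cells, we are done.

Otherwise, let $k^*\ge1$ be the first level with $\beta_{a_{k^*}}\ge\tau_{t'}$. For $k\ge k^*$ we have $p_{j_k}=0$, so $G_{t,k}(p)=m_{k-1}$. The floors increase, so the minimum of these terms and $y_t$ is the known number $m_{k^*-1}$. For $k<k^*$, the values $p_{j_k}$ and $p_{j'_k}$ depend only on records before $k^*$, which are also known. ∎

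### Proof of Lemma 3

Assume $p_0=0$. Let $R=\min_t\|p-b^t\|$, attained at $t_0$. If $R=0$, then $T_x(p)=y_{t_0}$ and $\Xi(p)=1$. Suppose $R>0$.

Write $\rho(\tau,\tau')=\sqrt{|\tau-\tau'|}/32$. Since $r_a|\psi_a(\tau)-\psi_a(\tau')|\le\rho(\tau,\tau')$ and $4\sum_iz_i\le\omega_j$ in every scenario,

$$
\|b^t-b^{t'}\|\le\rho(\tau_t,\tau_{t'}).\tag{11}
$$

*Step 1: One random variable controls all cells.* For a cell $a$, let $\Lambda_a$ be the largest $\omega(z_c)$ over nonroot cells $c\subseteq a$ that lie $g\ge0$ levels below $a$ and satisfy $z_c\ge2^g$. By the definition of records, $\omega_{j_k}\le\Lambda_{a_k}$ along every chain.

There are at most $16^g$ cells $g$ levels below $a$, and $z^6\le\omega(z)^3$. Lemma 1(c) therefore gives

$$
E\Lambda_a^{24}\le\sum_{g\ge0}16^g\,2^{-6g}\max_cE\,\omega(z_c)^{27}\le C.
$$

Define the deterministic numbers

$$
\chi_a=\max\{r_a/R,\ R/r_a,\ \rho(\tau_{t_0},a)/R\}\ge1 .
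$$

Cells with $\chi_a\le L$ occupy at most $1+\log_2L$ levels, with at most $2L^4+3$ cells per level. Hence $\sum_a\chi_a^{-6}\le C$. Put $Z=\max\{1,\max_a\Lambda_a\chi_a^{-1/4}\}$. Then

$$
EZ^{24}\le C,\qquad \Lambda_a\le Z\chi_a^{1/4}\quad\text{for all }a.\tag{12}
$$

The rest of the proof is deterministic.

*Step 2: We have $T_x(p)\ge y_{t_0}-Z^2R$.* Consider $a=a_k$ in the chain of $t_0$, and put $\xi=r_k/R$. By (8) and (9),

$$
y_{t_0}-G_{t_0,k}(p)\le R\min\{\Lambda_a\xi,\ \Lambda_a-\xi\}.
$$

If $\xi\le1$, then $\Lambda_a\xi\le Z\xi^{3/4}\le Z$. If $\xi>1$, then $\Lambda_a-\xi\le Z\xi^{1/4}-\xi\le Z^{4/3}$. The claim follows.

*Step 3: A maximizing index is close to $t_0$.* Let $t$ attain the maximum in (5), and put $R'=\|p-b^t\|$. We claim that

$$
\rho(\tau_t,\tau_{t_0})\le9Z^2R,\qquad R\le R'\le10Z^2R.\tag{13}
$$

This is clear if $t=t_0$. Otherwise, let $a$ be the first cell in the chain of $t$ whose window omits $\tau_{t_0}$, and put $\xi=r_a/R$. Inequality (10) and Step 2 give $3\xi\le Z^2+\Lambda_a$. Both times lie in the window of $a^-$, so $\rho(\tau_t,\tau_{t_0})\le4\sqrt5\,r_a\le9r_a$.

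If $\xi>Z^2$, then $\chi_a\le9\xi$ and $\Lambda_a\le Z(9\xi)^{1/4}<2\xi$. This contradicts $3\xi\le Z^2+\Lambda_a$. Thus $\xi\le Z^2$, and (13) follows from (11).

*Step 4: The attaining piece has small weight.* Work along the chain of $t$. If $T_x(p)$ equals a floor, then $\Xi(p)=1$. Otherwise, there is a level $k$ with

$$
m_{k-1}<T_x(p)=\min\{A_{t,k}(p),A'_{t,k}(p)\}<y_t .
$$

Then $\Xi(p)\le\omega_{j_k}$, and (9) gives $r_k<\omega_{j_k}R'$.

Call a level $i\ge1$ *final* if $j_i'$ is empty. The last record from any level is the first final level at or after it. Let $i$ be the last final level before $k$, with $i=0$ if there is none, and put $a=a_i$. Let $\ell$ be the first final level at or after $k$.

Then $\ell$ is the last record from both $i+1$ and $k$. Hence $z_\ell\ge2^{\ell-i-1}z_{i+1}\ge2^{\ell-i}$. It follows that

$$
\omega_{j_k}=\omega(z_\ell)\le\Lambda_a,\qquad r_a=4^{k-i}r_k\le z_\ell^2r_k\le\Lambda_a^2R'.\tag{14}
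$$

If $i=0$, then $\Xi(p)\le\Lambda_{\mathrm{root}}$.

If $i\ge1$, then $G_{t,i}(p)\ge T_x(p)>m_{i-1}$, which forces $A'_{t,i}(p)>m_{i-1}$. Since $j'_i$ is empty, this says that $R'<8z_ir_i\le\Lambda_ar_a$. Combining this with (13) and (14) gives $\chi_a\le10Z^2\Lambda_a^2$. By (12),

$$
\Lambda_a\le Z(10Z^2\Lambda_a^2)^{1/4},\qquad\text{so}\qquad\Lambda_a\le4Z^3 .
$$

In all cases $\Xi(p)\le\Lambda_{\mathrm{root}}+4Z^3$. Step 1 bounds its expectation. ∎

### Proof of Theorem 1(ii)

By Lemma 2 and the second constraint of (4), rule (6) is a policy. At demand node $t$, formula (6) returns

$$
M_t+\tfrac12\big(y_t(x)-y_t(-x)\big)=D_t .
$$

So (6) is valid at every node.

Fix $e=(u,v)$. Put $\Delta=p_u^+-p_v^+$ and $F(\theta)=T_x(p_v^++\theta\Delta)$ for $\theta\in[0,1]$. The last constraint of (4), with closedness and convexity, gives $\phi_e\le w_e$ on $[\Delta_0-\|\Delta\|,\Delta_0+\|\Delta\|]$.

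For a fixed demand path, $F$ and its finitely many pieces are Lipschitz in $\theta$. Hence, for almost every $\theta$, the derivative $F'(\theta)$ equals the derivative of every piece that agrees with $F$ at $\theta$. The derivative of a piece has one of the forms

$$
\Delta_0,\qquad \Delta_j,\qquad \tfrac12\Delta_j+\tfrac12(\Delta_0+\zeta)\quad\text{with }|\zeta|\le\|\Delta\| .
$$

In each case, $\phi_e$ of the derivative is at most $w_e$ times the weight of the piece. Jensen's inequality and Lemma 3 give

$$
E\,\phi_e\big(F(1)-F(0)\big)\le E\int_0^1\phi_e(F'(\theta))\,d\theta\le w_e\int_0^1E\,\Xi(p_v^++\theta\Delta)\,d\theta\le C_1w_e .
$$

The same argument applies to $-x$, $-p^-$, and the function $q\mapsto\phi_e(-q)$. Averaging the two bounds by convexity completes the proof. ∎

### Proof of Corollary 1

The first inequality holds because independent normal demand belongs to $\mathcal P(\sigma,\infty)$.

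For the second, let $\theta=\epsilon/(2C_1)$. Take a policy with expected cost $c$ under independent normal demand with scales $\lambda\sigma/\theta$. Its mean plan $\bar Q$ has demand nodes $M_t$ and cost at most $c$.

Apply Theorem 1 with scales $\sigma/\theta$ to the demands $\mu+(d-\mu)/\theta$. This gives a policy $Q$ with expected cost at most $2C_1c$. The policy $(1-\theta)\bar Q+\theta Q$ has the true demands at its demand nodes, and its expected cost is at most $(1+\epsilon)c$. ∎

### Proof of Corollary 2

We have $\Sigma\preceq\operatorname{diag}(\sigma_t^2)\preceq\kappa^2\Sigma$. The first inequality gives (3).

By the second, a planner who faces independent normal demand with scales $\lambda\sigma$ can add simulated independent centered noise to obtain $N(\mu,\lambda^2\kappa^2\Sigma)$. The planner runs any policy for that distribution and averages its decisions over the noise. Jensen's inequality bounds the resulting cost. ∎

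### Proof of Theorem 2

Let $N=\lambda^2$. Part (i) follows from Theorem 1 once we show that

$$
V(\lambda\sigma)\le N^2V(\sigma).\tag{15}
$$

Let $D'$ be the cumulative demand of i.i.d. $N(\mu,N\sigma^2)$ periods. Extend it to all integer times by simulation, with $D'_0=0$. For each offset $o\in\{1-N,\dots,0\}$, the process $k\mapsto(D'_{o+kN}-D'_o)/N$ has i.i.d. $N(\mu,\sigma^2)$ increments.

Run a given $n$-period policy on each of these $N$ processes, obtaining decisions $Q^o_{i,k}$. Define

$$
Y_{i,o+kN}=Q^o_{i,k}+D'_o/N,\qquad Q'_{i,t}=\sum_{u=t}^{t+N-1}Y_{i,u}-\mu(N-1)/2 .
$$

The indices are valid because $n+N-1\le nN$. The quantity $Y_{i,u}$ is known by time $\max\{0,u-L_iN\}$. For $u\le t+N-1$ this is at most $\max\{0,t-L_i\}$. Thus $Q'$ is a randomized policy.

For $t\ge2$, the release $Q'_{i,t}-Q'_{i,t-1}=Y_{i,t+N-1}-Y_{i,t-1}$ is a single release from one of the runs, so it lies in $[0,B_i]$. Each component stock is a sum of $N$ component stocks from the runs. Finally,

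$$
Q'_{1,t}-D'_t=E\Big[\sum_{u=t}^{t+N-1}(Y_{1,u}-D'_u/N)\ \Big|\ \text{demands up to }t\Big].
$$

By Jensen's inequality and sublinearity, the expected cost of period $t$ is at most the sum of $N$ expected period costs from the runs. Each period of each run is counted at most $N$ times, and there are $N$ runs. This proves (15).

For part (ii), the clipped deviations are independent and symmetric, and their moment generating functions are bounded by the normal one. They therefore satisfy (3), and part (i) applies to them. Replacing clipped demand by true demand affects only stage 1, and adds expected cost at most

$$
\max\{h_1,s\}\,n^2\sigma e^{-\hat\Gamma^2/2}\le\min\{h_1,s\}\,\sigma\le2V(\sigma).
$$

The last inequality holds because every policy pays at least $\min\{h_1,s\}\sigma\sqrt{2/\pi}$ in expectation in period 1. ∎

## References

Bandi C, Bertsimas D (2012) Tractable stochastic analysis in high dimensions via robust optimization. *Math. Programming* 134(1):23–70.

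Bertsimas D, Thiele A (2006) A robust optimization approach to inventory theory. *Oper. Res.* 54(1):150–168.

Bertsimas D, Goyal V, Sun XA (2011) A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Math. Oper. Res.* 36(1):24–54.

Bertsimas D, Iancu D, Parrilo P (2010) Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* 35(2):363–394.

Clark A, Scarf H (1960) Optimal policies for a multi-echelon inventory problem. *Management Sci.* 6(4):475–490.

Crandall M, Tartar L (1980) Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78(3):385–390.

Davis D, Power S (2026) The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170.

Huh WT, Janakiraman G, Nagarajan M (2016) Capacitated multiechelon inventory systems: Policies and bounds. *Manufacturing Service Oper. Management* 18(4):570–584.

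Iancu D, Sharma M, Sviridenko M (2013) Supermodularity and affine policies in dynamic robust optimization. *Oper. Res.* 61(4):941–956.

Lee JR, Naor A (2005) Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160(1):59–95.

Levi R, Roundy R, Shmoys D, Truong VA (2008) Approximation algorithms for capacitated stochastic inventory control models. *Oper. Res.* 56(5):1184–1199.

Levi R, Roundy R, Truong VA, Wang X (2017) Provably near-optimal balancing policies for multi-echelon stochastic inventory control models. *Math. Oper. Res.* 42(1):256–276.

Mamani H, Nassiri S, Wagner MR (2017) Closed-form solutions for robust inventory management. *Management Sci.* 63(5):1625–1643.

McShane EJ (1934) Extension of range of functions. *Bull. Amer. Math. Soc.* 40(12):837–842.

Parker R, Kapuscinski R (2004) Optimal policies for a capacitated two-echelon inventory system. *Oper. Res.* 52(5):739–755.

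Rosling K (1989) Optimal inventory policies for assembly systems under random demands. *Oper. Res.* 37(4):565–579.

van Handel R (2025) On the subgaussian comparison theorem. arXiv:2512.18588.
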